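# Escape from Sharp Minima and a Logarithmic Flattening Law for the Dropout Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise of dropout is observed to align with the Hessian, and this alignment has been conjectured to carry training from sharp minima to flat ones. We prove that this mechanism operates, and determine its rate, for two-layer ReLU networks with fixed output weights. We first bound the noise covariance above and below by the Gauss–Newton Hessian, with constants independent of the architecture. We then show that sharp minima are transient. For positively correlated inputs and a small learning rate $\varepsilon$, the expected total time spent at well-fitting parameters of sharpness at least $s$ is at most $\exp(C/(\varepsilon s))$, and the order of this exponent is optimal. For orthogonal inputs we obtain an exact law, which sets in after polynomially many steps. Starting from a sharp minimum, with keep probability $p$, the top Hessian eigenvalue after $N$ steps is asymptotically $p/((1-p)\varepsilon\log N)$, whatever the width and the labels. The flattening is caused entirely by the noise, since the averaged dropout loss favours sharp minima.

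## 1 Introduction

Dropout (Srivastava et al., 2014) trains a neural network while keeping each hidden neuron only with probability $p$. Its effect has two parts (Wei et al., 2020). On average it replaces the training loss by a modified loss, and around this average it adds noise to the gradient.

Zhang, Li, Luo and Xu (2023) approximated both parts by a stochastic modified equation. They found experimentally that the noise covariance aligns with the Hessian, and hypothesized that this is how dropout leaves sharp minima for flat ones. Their approximation cannot decide the question. It covers $O(1/\varepsilon)$ steps, and over that horizon the effect of the noise vanishes with the learning rate $\varepsilon$.

In this paper we follow the discrete algorithm through much longer times and many minima. We use a ReLU activation and a fixed output layer, the setting in which Zhang et al. derive their approximate Hessian formula. There are three results.

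1. **Noise structure.** The Hessian–variance relation holds as a two-sided matrix inequality, for any architecture that ends in dropout and a linear readout (Theorem 1).
2. **Transience.** Dropout spends only a finite total time near sharp minima of low loss. The logarithm of this time is at most of order $1/(\varepsilon\times\text{sharpness})$, and this order is attained. The minima covered include the global minimizers of the modified loss (Theorem 2).
3. **Flattening law.** For orthogonal inputs, the successive escapes produce the law
$$
\lambda_{\max}\big(H(\theta_N)\big)\approx\frac{p}{(1-p)\,\varepsilon\log N},\tag{1}
$$
while the loss stays small (Theorem 3).

The value in (1) is below the stability threshold $2/\varepsilon$ of gradient descent by a factor of order $\log N$. The mechanism is simple. At a sharp minimum, many small neurons share the task of fitting the labels. Each is shaken by the fluctuations of all the others, and a neuron that is pushed off the data never returns.

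## 2 Related works

The regularizer in the modified loss and its relation to flatness are studied by Wei et al. (2020) and Zhang and Xu (2022). Mianjy and Arora (2020) analyze dropout with a fixed output layer in the lazy regime. Chizat et al. (2025) and Maass and Chizat (2026) find large-network limits over bounded time. Shalova et al. (2024), extending Li et al. (2022), derive a slow flow along a smooth zero-loss manifold when the dropout rate tends to zero. That flow is driven by the regularizer. None of these works describes escapes between minima.

For SGD, the alignment of noise and curvature is studied by Zhu et al. (2019), Feng and Tu (2021), and Zhang, Yang and Tu (2026). Wu et al. (2022) use it to bound the sharpness of linearly stable minima. Xie et al. (2021) and Mori et al. (2022) compute escape rates from a single basin in diffusion models, in terms of a given barrier. Azizian et al. (2024) give a large-deviation theory for smooth losses and nondegenerate noise. Our landscape is nonsmooth, our noise is degenerate, and the cost of escape must be derived from the network.

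That noise can deactivate neurons is known. See Cornacchia et al. (2021) for label noise, and Chen et al. (2023) and Dufort-Labbé et al. (2025) for SGD. The link between sparse activations and flatness is discussed by Peng et al. (2026). To our knowledge, the quantitative laws below are new.

The proofs borrow the change-of-measure method of Freidlin and Wentzell (2012), limits of subgradient methods as in Davis et al. (2020), and a martingale construction for autoregressions (see Novikov and Kordzakhia, 2008).

## 3 Preliminary

### 3.1 Notations

The training set is $\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^d\setminus\{0\}$ and $y_i\ne0$. The width is $m$, the keep probability is $p\in(0,1)$, and
$$\lambda=(1-p)/p.$$
We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product, and $\|X\|=(\mathbb EX^2)^{1/2}$ for a random variable $X$.

Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $p$ and the training set. Constants in $O_m(\cdot)$ may also depend on $m$.

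### 3.2 Two-layer ReLU networks and dropout

Fix signs $a_k\in\{\pm1\}$ and let $\sigma(z)=\max(z,0)$. The network is $f_\theta(x)=\sum_{k=1}^ma_k\sigma(w_k\cdot x)$, with $\theta=(w_1,\dots,w_m)$. Put
$$
z_{ki}=w_k\cdot x_i,\qquad u_{ki}=a_k\sigma(z_{ki}),\qquad e_i=\sum_ku_{ki}-y_i .
$$
Each step draws fresh masks $\eta_{ki}$, equal to $1/p$ with probability $p$ and to $0$ otherwise. It then performs the full-batch update
$$
w_k\leftarrow w_k-\frac{\varepsilon a_k}{n}\sum_i\eta_{ki}\,r_i\,\mathbf 1\{z_{ki}>0\}\,x_i,
\qquad r_i=\sum_l\eta_{li}u_{li}-y_i .\tag{2}
$$
The masks are independent over $k$ and $i$, as in standard implementations. Theorem 3 also covers the version of Zhang et al. (2023), in which all samples share one mask.

By homogeneity, a normalizing factor in front of $f_\theta$ only rescales the weights and $\varepsilon$. The usual learning rates of the kernel and mean-field scalings correspond to $\varepsilon\asymp1/m$.

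**Definition 1.** Neuron $k$ is *active* on sample $i$ if $z_{ki}>0$. It is *alive* if it is active on some sample, and *dead* otherwise. We write $M_i$ for the number of neurons active on sample $i$, and $M$ for the number alive.

By (2), a dead neuron stays dead.

### 3.3 Modified loss and sharpness

Let $V_i=\operatorname{Var}r_i=\lambda\sum_ku_{ki}^2$ and $\nu_i=\mathbb Er_i^2=e_i^2+V_i$. The training loss and the modified loss are
$$
R=\frac1{2n}\sum_ie_i^2,\qquad L=\frac1{2n}\sum_i\nu_i .
$$
Define $H=\frac1n\sum_iH_i$ by
$$
v^\top H_iv=\Big(\sum_k\partial_vu_{ki}\Big)^2+\lambda\sum_k(\partial_vu_{ki})^2,\tag{3}
$$
with the convention $\sigma'(0)=0$. This is the Gauss–Newton matrix of $L$. For our network it equals $\nabla^2L$ wherever no $z_{ki}$ vanishes.

**Definition 2.** The *sharpness* at $\theta$ is $S(\theta)=\lambda_{\max}(H(\theta))$.

We have $\max_iM_i|x_i|^2/n\le S\le\operatorname{Tr}H=\sum_iM_i|x_i|^2/(np)$. Combining this with the Cauchy–Schwarz inequality for $y_i=\sum_ku_{ki}-e_i$ gives
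$$
S\asymp M,\qquad \nu_i\ge\frac{\lambda y_i^2}{M_i+\lambda},\qquad L\ge\frac c{S+1}.\tag{4}
$$
So a small modified loss forces a large sharpness.

## 4 The noise structure of dropout

Let $\Sigma$ be the covariance of the stochastic gradient $\frac1n\sum_ir_i\nabla r_i$. In this section the $u_{ki}$ may be arbitrary differentiable functions of $\theta$. This allows any architecture before the dropout layer, and a trained readout.

**Theorem 1 (Hessian–variance relation).** There are $c,C>0$, depending only on $p$, such that at every $\theta$,
$$
\Sigma\preceq\frac C{n^2}\sum_i\nu_iH_i .
$$
If $\max_ku_{ki}^2\le\frac14\sum_ku_{ki}^2$ for every $i$, then also
$$
\Sigma\succeq\frac c{n^2}\sum_i\frac{V_i^2}{\nu_i}H_i .
$$

Suppose in addition that $e_i^2\le CV_i$ and that the $V_i$ are comparable. Then $\Sigma\asymp(L/n)H$ in every direction.

At a minimum, let $F_v=2(2L/v^\top Hv)^{1/2}$ be the width of the interval on which the quadratic model of $L$, along a unit vector $v$, stays below twice its minimum. The last relation reads
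$$v^\top\Sigma v\asymp \frac{L^2}{nF_v^2}.$$
This is the inverse variance–flatness relation for the gradient noise. Theorem 1 is proved in Appendix A.

## 5 The effect of the noise on sharpness

### 5.1 Sharp minima are transient

**Definition 3.** The *occupation time* of a set $\mathcal B$ of parameters is
$$
T(\mathcal B)=\sup_{\theta_0}\ \mathbb E\,\#\{N\ge0:\theta_N\in\mathcal B\}.
$$

It counts all returns over an infinite run, from the worst initialization.

**Definition 4.** For disjoint $A,Z\subset\{1,\dots,n\}$, let
$$
\mathcal V_{A,Z}=\big\{(\mathbf 1\{i\in A\}\,x_i\cdot v)_{i\le n}:\ v\in\mathbb R^d,\ x_j\cdot v=0\text{ for all }j\in Z\big\}.
$$
The labels are *generic* if $y$ lies in no proper subspace of $\mathbb R^n$ that is a sum of spaces $\mathcal V_{A,Z}$.

This excludes finitely many proper subspaces. Put $\ell_0=\lambda\min_iy_i^2/(2n(5+\lambda))$.

**Theorem 2 (Transience).** Assume $x_i\cdot x_j>0$ for all $i,j$. There are $c,C>0$, independent of the width, such that the following holds whenever $\varepsilon$ is sufficiently small in terms of $m$, $s$ and $K$.

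(i) Let $n$ and $d$ be arbitrary and the labels generic. For $K\ge1$ and $s\ge CK^2$,
$$
T\big(\{S\ge s,\ L\le K/S\}\big)\le\exp\Big(\frac{CK^2}{\varepsilon s}\Big).
$$

(ii) Let the inputs be linearly independent. For $s\ge C$,
$$
T\big(\{S\ge s,\ L\le\ell_0\}\big)\le\exp\Big(\frac C{\varepsilon s}\Big).
$$

(iii) In the setting of (ii), suppose there are at least $Cs$ neurons of each sign. Then the occupation time in (ii), and that in (i) for $K\ge C$, are at least $\exp(c/(\varepsilon s))$.

The assumption on inner products holds for any inputs in the open unit ball once a bias coordinate $1$ is appended.

By (4), the set in (i) consists of parameters whose loss is within a constant factor of the least that their sharpness allows. It contains the global minimizers of wide networks, as we now check.

Suppose no two inputs are parallel and each sign is carried by at least $m/4$ neurons. The functions $w\mapsto\sigma(w\cdot x_i)$ have distinct kinks and are therefore linearly independent, so some fixed network interpolates the data. Splitting each of its neurons into $\lfloor cm\rfloor$ equal copies gives $\min L\le C/m$. By (4), the global minimizers have $S\asymp m$ and $LS\le C$. Hence dropout spends at most $\exp(C/(\varepsilon m))$ steps, in expectation, in the whole set $\{L\le2\min L\}$.

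Part (ii) covers every parameter that fits the data to a fixed accuracy. Take $N=\lceil\exp(2C/(\varepsilon s))\rceil$. Apart from an expected fraction $N^{-1/2}$ of the first $N$ steps, every iterate with $L\le\ell_0$ has sharpness $O(1/(\varepsilon\log N))$.

Theorem 2 is proved in Appendices B and C. Part (ii) uses the lower bound of Theorem 1, and part (iii) uses the upper bound.

### 5.2 The flattening law

For orthogonal inputs we can follow the entire sequence of escapes, and the learning rate may be as large as $c_0/m$.

**Theorem 3 (Flattening law).** Let the inputs be orthogonal, and let the masks be independent across samples or shared. There is $c_0\in(0,1/2)$, and for each $\delta\in(0,1/2)$ there is $C_\delta$, with the following property. Suppose
$$
\varepsilon m\le c_0,\qquad C_\delta\log(1/\varepsilon)\le\log N\le\frac1{C_\delta\varepsilon},
$$
and set
$$
S_*=\frac p{(1-p)\,\varepsilon\log N}.
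$$

(i) From any initialization with all $|z_{ki}|\le1/\varepsilon$, we have $S(\theta_N)\le(1+\delta)S_*$ with probability at least $1-\varepsilon$.

(ii) Let $\theta_0$ be a local minimizer of $L$ at which the $n$ largest eigenvalues of $H$ are at least $S_*$. Then, with probability at least $1-\varepsilon$, the $n$ largest eigenvalues of $H(\theta_N)$ all lie in
$$[(1-\delta)S_*,\ (1+\delta)S_*],$$
and the average of $L$ over the preceding $\lfloor1/\varepsilon\rfloor$ steps is at most $C\varepsilon\log N$.

For $\varepsilon=c_0/m$ the law holds after polynomially many steps in $m$. In contrast, gradient descent on the modified loss would stay at $\theta_0$ forever.

The constant has a short heuristic explanation. Let $h=\varepsilon|x_i|^2/n$ and $y_i=1$. Each of the $M_i$ active neurons has size about $1/M_i$. Its deviation from the others contracts at rate $\lambda h$ and receives noise of variance $\lambda^2h^2/M_i$ per step. So it reaches zero after about $\exp(1/(\lambda hM_i))$ steps, and $hM_i/\varepsilon$ is essentially a Hessian eigenvalue. The proof, in Appendix D, must also control the fluctuating noise level and rule out cascades of deactivations.

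## 6 Conclusion

In two-layer ReLU networks with fixed output weights, the escape mechanism proposed by Zhang et al. (2023) is real and obeys a quantitative law. It acts against the regularizer, so the long-run behaviour of dropout cannot be read from the minimizers of its modified loss.

Several questions remain open. Theorem 2 takes $\varepsilon$ small at fixed width, and it does not assert that the loss stays below $\ell_0$. The exact constant and the persistence of the fit are proved only for orthogonal inputs. Theorems 2 and 3 do not cover a trained output layer, and we make no claim about generalization.

## Appendix A. Quadratic polynomials in the masks

Constants in this appendix depend only on $p$.

### A.1 Proof of Theorem 1

Fix a sample and drop its index. Put $\xi_k=\eta_k-1$, so that $\xi_k^2=\lambda+(\lambda-1)\xi_k$ and $r=e+u\cdot\xi$. For $b\in\mathbb R^m$ let $B=b\cdot\eta=\beta+b\cdot\xi$, where $\beta=\sum_kb_k$. Expanding $rB$ in the orthogonal family $1,\ \xi_k,\ \xi_k\xi_l$ $(k<l)$ gives
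$$
\operatorname{Var}(rB)=\lambda\,\big|eb+\beta u+(\lambda-1)u\circ b\big|^2
+\lambda^2\big(|u|^2|b|^2+(u\cdot b)^2-2|u\circ b|^2\big).\tag{A.1}
$$

**Lemma 1.** We have $\operatorname{Var}(rB)\le C\nu(\beta^2+\lambda|b|^2)$. If $\max_ku_k^2\le|u|^2/4$, then
$$\operatorname{Var}(rB)\ge c\,\frac{V^2}{\nu}\,(\beta^2+\lambda|b|^2).$$

*Proof.* The upper bound is immediate from (A.1). For the lower bound we may assume $u\neq0$. The second term of (A.1) is at least $\lambda^2|u|^2|b|^2/2$, so $|b|^2\le C\operatorname{Var}(rB)/V$. The triangle inequality in the first term then gives
$$
\beta^2V\le C\operatorname{Var}(rB)+C\nu|b|^2\le C(\nu/V)\operatorname{Var}(rB).\qquad\square
$$

Take $b_k=\partial_vu_{ki}$ and call the resulting variable $B_i$. Independence across samples gives $v^\top\Sigma v=n^{-2}\sum_i\operatorname{Var}(r_iB_i)$. Theorem 1 follows from Lemma 1 and (3). $\square$

### A.2 Exponential moments and changes of measure

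**Lemma 2.** Let $X$ be a centred polynomial of degree at most two in independent masks.

(a) If $\|X\|\le c$, then $\big|\log\mathbb Ee^X-\|X\|^2/2\big|\le C\|X\|^3$.

(b) If $0\le t\le\min(c,\|X\|)$, then $\log\mathbb Ee^X\ge(1-Ct)t^2/2$.

(c) If $\|X\|\le c$ and $X'$ is centred and linear, then $\log\mathbb Ee^{X+X'}\le C(\|X\|^2+\|X'\|^2)$.

(d) $\mathbb E|X|\ge c\|X\|$.

*Proof.* Hypercontractivity (O'Donnell, 2014, Theorem 10.21) gives $(\mathbb E|X|^j)^{1/j}\le Cj\|X\|$ for all $j\ge2$. Expanding the exponential proves (a). Part (b) follows because $\alpha\mapsto\mathbb Ee^{\alpha X}$ is nondecreasing for $\alpha\ge0$. Part (c) follows from Cauchy–Schwarz, (a), and Hoeffding's lemma. Part (d) follows from Hölder's inequality and the bound for $j=4$. $\square$

**Lemma 3.** Let $G$ be a vector of polynomials of degree at most two, with covariance $\Lambda\succ0$. If $\kappa^2=\Delta^\top\Lambda^{-1}\Delta\le c$, there is a mask law $Q$ with $\mathbb E_QG=\mathbb EG+\Delta$ and $\mathrm{KL}(Q\,|\,\mathbb P)\le\kappa^2$.

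*Proof.* Assume $\kappa>0$. Let $\varphi(t)=t\cdot\Delta-\log\mathbb Ee^{t\cdot(G-\mathbb EG)}$ and $|t|_\Lambda^2=t^\top\Lambda t$. On the ellipsoid $|t|_\Lambda\le5\kappa$, Lemma 2(a) gives
$$\varphi(t)\le\kappa|t|_\Lambda-|t|_\Lambda^2/4\le\kappa^2.$$
The middle expression is negative on the boundary, while $\varphi(0)=0$. So $\varphi$ has an interior maximizer $t$. The law with density proportional to $e^{t\cdot G}$ has the required mean, and its relative entropy is $\varphi(t)$. $\square$

We will change the mask law at each step, depending on the past. The *cost* of such a change is the sum of the conditional relative entropies. If the cost is at most $D$ on every path, the chain rule and data processing give, for any event $\mathcal A$,
$$
Q(\mathcal A)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(\mathcal A)\ge\tfrac14e^{-2D}.\tag{A.2}
$$

## Appendix B. Limits at small learning rate

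Since $\mathbb E[\eta_{ki}r_i]=e_i+\lambda u_{ki}$, the mean gradient in (2) is
$$
g_k=\frac1n\sum_i\mathbf 1\{z_{ki}>0\}(a_ke_i+\lambda z_{ki})x_i .
$$
Under a changed mask law, write the mean step as $-\varepsilon(g+\omega)$.

Fix $m$ and $T$. Consider at most $T/\varepsilon$ steps, stopped no later than when $L$ exceeds a fixed level. The steps are $O_m(\varepsilon)$. By Doob's inequality, their martingale part stays below $\varepsilon^{1/4}$ with probability tending to one, uniformly in the starting point and the mask law. We call such trajectories *regular*.

**Lemma 4.** Take a sequence of regular trajectories with $\varepsilon\to0$ and $|\omega|\le\bar\omega$, and let each step take time $\varepsilon$. Along a subsequence, the displacements from the starting point converge uniformly to a Lipschitz path, and the $z_{ki}$ converge in $[-\infty,\infty)$. At almost every time the limiting velocity is $v=-g^R-g^P-\omega$, where $|\omega|\le\bar\omega$ and
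$$
g^R_k=\frac{a_k}n\sum_iD_{ki}e_ix_i,\qquad g^P_k=\frac\lambda n\sum_i\sigma(z_{ki})x_i .
$$
Here $D_{ki}\in[0,1]$ equals $1$ if $z_{ki}>0$ and $0$ if $z_{ki}<0$. Moreover,
$$
\dot R=g^R\cdot v,\qquad\dot L=(g^R+g^P)\cdot v .\tag{B.1}
$$

*Proof.* The bound on $L$ bounds the $z_{ki}$ from above. Apply Arzelà–Ascoli to the displacements, and take weak-$*$ limits of $\omega$ and of $\mathbf 1\{z_{ki}>0\}$. The factors $a_ke_i+\lambda\sigma(z_{ki})$ converge uniformly, which identifies $v$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence $\frac d{dt}\sigma(z_{ki})=D_{ki}\,x_i\cdot v_k$ almost everywhere, and (B.1) follows. $\square$

By the usual subsequence argument, a bound on $R$, $L$ or the activations that holds for every limit path also holds for regular trajectories, up to an error $o(1)$ that is uniform in the starting point.

**Lemma 5.** Let the labels be generic and $\ell\le c$. At any point of a limit path with $L\le4\ell$, we have $|g^R|^2\ge cR/\ell$.

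*Proof.* Let $d_0>0$ be the distance from $y$ to the union of the proper subspaces in Definition 4. The *type* of neuron $k$ is $(A,Z)=(\{i:z_{ki}>0\},\{i:z_{ki}=0\})$. Its output vector $(u_{ki})_i$ lies in $\mathcal V_{A,Z}$. This remains true if some $z_{ki}=-\infty$, because the finite coordinates are limits within a closed subspace.

Call a type *frequent* if at least $c_1/\ell$ neurons have it. By Cauchy–Schwarz, the total output of all other neurons has norm at most
$$(3^nc_1/\ell)^{1/2}(8n\ell/\lambda)^{1/2},$$
which is at most $d_0/3$ for small $c_1$. Also $|e|\le d_0/3$. So the sum of the spaces of frequent types comes within $2d_0/3$ of $y$, and must be $\mathbb R^n$.

We can therefore write $e_i=\sum_{(A,Z)}\mathbf 1\{i\in A\}\,x_i\cdot v_{A,Z}$. The sum is over frequent types, $v_{A,Z}\perp x_j$ for $j\in Z$, and $\sum|v_{A,Z}|^2\le C|e|^2$. For a neuron of frequent type let $\tilde v_k$ be $a_kv_{A,Z}$ divided by the number of neurons of that type, and otherwise let $\tilde v_k=0$. Then $|\tilde v|^2\le C\ell|e|^2$, and $g^R\cdot\tilde v=|e|^2/n$ whatever the values of $D$ at the kinks. Cauchy–Schwarz finishes the proof. $\square$

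Note that $|g^P|^2\le CL$. So for generic labels, while $L\le4\ell$ and $\bar\omega^2\le\ell$, (B.1) gives
$$
\dot L\le\frac{\bar\omega^2}4,\qquad
\dot R\le-\frac{|g^R|^2}2+\frac{(|g^P|+\bar\omega)^2}2\le-\frac c\ell\,(R-C_1\ell^2).\tag{B.2}
$$

## Appendix C. Proof of Theorem 2

Put $\chi=\min_{i,j}x_i\cdot x_j>0$.

Suppose that from every point of $\mathcal B$, some neuron dies within $T'/\varepsilon$ steps with probability at least $\pi$, where $T'$ does not depend on $\varepsilon$. Start a trial of this length at every visit to $\mathcal B$ that is not inside an earlier trial. At most $m$ trials succeed, so the expected number of trials is at most $m/\pi$. Hence
$$
T(\mathcal B)\le(1+T'/\varepsilon)\,m/\pi .\tag{C.1}
$$
For (i) and (ii) it therefore suffices to bound $\pi$ from below. If any neuron dies during a construction below, the trial has succeeded and we stop.

### C.1 Part (i)

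Start in the given set and put $\ell=K/S(\theta_0)$, which takes finitely many values. Then $L\le\ell$, $1/M\le C\ell$ and $\ell^2M\le CK^2/s$. Since $s\ge CK^2$, we may assume that $\ell$ and $\ell^2M$ are below any prescribed constant.

*Relaxation.* Run the algorithm unchanged for $\lfloor1/\varepsilon\rfloor$ steps. By (B.2), with probability tending to one it reaches a state with $L\le2\ell$ and $R\le2C_1\ell^2$. There some alive neuron $k$ has $\sum_iu_{ki}^2\le4n\ell/(\lambda M)$, and hence $\max_iz_{ki}\le C_2\ell$.

*Change of measure.* Continue for time $T=2nC_2/\chi$, stopping early if
$$L>4\ell,\qquad R>3C_1\ell^2,\qquad\text{or}\qquad\max_iz_{ki}>2C_2\ell.$$
For each sample $i$ on which $k$ is currently active, set
$$
A_i=\sum_{l\ne k}\xi_{li}u_{li},\qquad\psi_i=\tfrac12(\operatorname{sgn}A_i-\mathbb E\operatorname{sgn}A_i),
$$
and give the masks of that sample the density $1+\vartheta_i\xi_{ki}\psi_i$. Its relative entropy is at most $\lambda\vartheta_i^2$, and it has two effects.

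- It adds $\vartheta_i\lambda\,\mathbb E|A_i|/2$ to $\mathbb E[\eta_{ki}r_i]$.
- For $l\ne k$, it adds $\vartheta_i\lambda u_{ki}\mathbb E[\psi_i\xi_{li}]$ to $\mathbb E[\eta_{li}r_i]$. By Bessel's inequality, this vector has norm at most $C|\vartheta_i|\ell$.

We have $\|A_i\|^2\ge\lambda(y_i+e_i-u_{ki})^2/M\ge c/M$. By Lemma 2(d), we can choose $|\vartheta_i|\le C\ell\sqrt M$ so that $a_k\mathbb E_Q[\eta_{ki}r_i]=\ell$. This $\vartheta_i$ is small, so the density is positive and $|\omega|\le C\ell$.

*Outcome.* By (B.2), limit paths keep $L\le3\ell$ and $R\le2C_1\ell^2$. While $k$ is alive, every $z_{kj}$ has mean increment at most $-\varepsilon\chi\ell/n$. So a regular trajectory does not stop early, and neuron $k$ is dead by time $T$.

The cost is at most $C\ell^2M/\varepsilon\le CK^2/(\varepsilon s)$. Now (A.2) and (C.1) prove (i). $\square$

### C.2 Part (ii)

Regard $e$ and $L$ as functions of the activation array $\zeta_{ki}=\sigma(z_{ki})$, and put
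$$
\Phi(\zeta)=\sum_{\zeta_{ki}>0}(a_ke_i+\lambda\zeta_{ki})^2 .
$$
We call the zeros of $\Phi$ *equilibria*. At an equilibrium, every active pair satisfies
$$
u_{ki}=-\frac{e_i}\lambda=\frac{y_i}{M_i+\lambda}.\tag{C.2}
$$
So there are finitely many equilibria. By (4), those with $L\le\ell_0$ have all $M_i\ge5$. Fix $\delta>0$, small in terms of $m$.

**Step 1: reaching an equilibrium.** With unchanged masks, (B.1) and linear independence give $\dot L\le-c\Phi$ on limit paths. The function $\Phi$ is lower semicontinuous on the compact set $\{\zeta\ge0:L\le\ell_0\}$. It is therefore bounded away from zero there, outside the open $\delta^2/2$-neighbourhood of the equilibria in that set.

Hence, within a time depending only on $m$ and $\delta$, and with probability tending to one, the activations come within $\delta^2$ of an equilibrium $\zeta^*$ with $L\le\ell_0$. Stars denote values at $\zeta^*$. Call the pair $(k,i)$ *essential* if $\zeta^*_{ki}>0$.

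**Step 2: clearing the kinks.** Alternate the following two masks, $\lceil\delta/\varepsilon\rceil$ times each. On sample $i$, the first keeps exactly the neurons with $a_ky_i>0$, and the second keeps exactly the others. This sequence has probability at least $\exp(-O_m(\delta)/\varepsilon)$.

The activations stay within $O_m(\delta)$ of $\zeta^*$. By (C.2), the residuals $r_i$ under the two masks are
$$
y_i\Big(\frac{M_i^*}{pM_i^*+1-p}-1\Big)+O_m(\delta)\qquad\text{and}\qquad-y_i+O_m(\delta).
$$
In both cases $a_kr_i\ge c$ for every kept neuron, so no $z_{kj}$ increases.

A neuron that survives is active on one fixed sample throughout, and is kept on it at every second step. All its $z_{kj}$ therefore fall by at least $c\delta$. Afterwards, each inessential pair of an alive neuron has $z_{ki}\le-c\delta/2$. In particular, every alive neuron has an essential pair.

**Step 3: moving one neuron and holding the others.** Fewer than $M/2$ neurons have an essential pair on a sample with $M_i^*<M/(2n)$. Choose an alive neuron $k$ that has none. Then $\max_iz_{ki}\le C/M$. Since $M\ge cs$ is large, $M_i^*\ge6$ whenever $(k,i)$ is essential.

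From now on, stop if some $z_{li}$ with $l\ne k$ moves by more than $\delta^2$, or if some $z_{ki}$ increases by more than $\delta^2$. Until then only essential pairs are active. On each sample, at least five outputs equal $y_i/(M_i^*+\lambda)+O_m(\delta)$, and no output exceeds these in modulus by more than $O_m(\delta)$. So the hypothesis of Lemma 1 holds. Also $V_i\ge c/M_i^*\ge c/M$ and $|e_i|\le C/M_i^*$, whence $\nu_i\le CV_i$.

Let $G=(\eta_{li}r_i)_l$, indexed by the neurons active on sample $i$. Lemma 1 gives
$$
\operatorname{Cov}G\succeq\frac cM\,(\mathbf 1\mathbf 1^\top+\lambda I).\tag{C.3}
$$
By (C.2),
$$
\mathbb EG_l=(1+\lambda\mathbf 1\{l=k\})(u_{ki}-u_{ki}^*)+O_m(\delta).
$$

We want mean $0$ for $l\ne k$, and mean $a_k/M$ for $l=k$ if $k$ is active. The required shift $\Delta$ is the sum of three vectors: $O(1/M)$ times $\mathbf 1$, $O(1/M)$ times a coordinate vector, and a vector of norm $O_m(\delta)$. Since $\mathbf 1^\top(\mathbf 1\mathbf 1^\top+\lambda I)^{-1}\mathbf 1\le1$, (C.3) gives
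$$
\Delta^\top(\operatorname{Cov}G)^{-1}\Delta\le C/M+O_m(\delta^2).
$$
Lemma 3 realizes this shift on each sample.

Under the new law, all neurons other than $k$ are martingales. While $k$ is alive, each $z_{kj}$ has mean increment at most $-\varepsilon\chi/(nM)$. So a regular trajectory does not stop early, and $k$ dies within $C/\varepsilon$ steps.

For $\delta$ small in terms of $m$, the three steps and (A.2) give $\pi\ge\exp(-C/(\varepsilon s))$. Now apply (C.1). $\square$

### C.3 Part (iii)

Choose $m_0\asymp s$ neurons of each sign and give them $z_{ki}=a_ky_i/(m_0+\lambda)$ for all $i$. Give all other neurons $z_{ki}=-1$. This defines an equilibrium $\theta^*$ with all $M_i=m_0$, and we take $m_0$ large enough that $S\ge s$.

Start at $\theta^*$ and put $v=\theta-\theta^*$. In a ball $|v|\le c_2/m_0$, the activation pattern is constant and $\nu_i\le C/m_0$. So the ball lies in both sets under consideration. Until the iterates leave it, each $v_k$ lies in the span of the inputs on which $k$ is active. By (3),
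$$c|v|^2\le v^\top Hv\le C/m_0.$$

Let $\hat g$ be the stochastic gradient. The variable $\hat g\cdot v$ has mean $v^\top Hv$. By Theorem 1, its variance is at most $(C/m_0)v^\top Hv$. For a small constant $\kappa$, the increment of $Y=\kappa m_0|v|^2/\varepsilon$ is $-2\kappa m_0\,\hat g\cdot v+O_m(\varepsilon)$. Lemma 2(a) gives
$$
\mathbb E_te^{Y_{t+1}}\le\exp\big(Y_t-c\varepsilon Y_t+O_m(\varepsilon)\big)\le e^{Y_t}+O_m(\varepsilon),
$$
where $\mathbb E_t$ is conditional on the first $t$ steps.

By optional stopping, the probability of leaving the ball within $N$ steps is at most
$$(1+O_m(\varepsilon N))\exp\big(-\kappa c_2^2/(\varepsilon m_0)\big).$$
Taking $N=\lceil\exp(\kappa c_2^2/(2\varepsilon m_0))\rceil$ proves (iii). $\square$

## Appendix D. Proof of Theorem 3

### D.1 Reduction to one sample

For orthogonal inputs, the variables $(z_{ki})_k$ of each sample evolve autonomously, under either mask convention. Fix $i$, write $M$ for $M_i$, and put $h=\varepsilon|x_i|^2/n$. For active neurons let $U_k=u_{ki}/y_i$. One step is
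$$
U_k'=U_k-h\eta_kr,\qquad r=\sum_l\eta_lU_l-1,
$$
where sums run over active neurons. Neuron $k$ is *lost*, permanently, if $U_k'U_k\le0$. Primes denote values before the lost neurons are removed.

For $M\ge1$, sample $i$ contributes the eigenvalue $h(M+\lambda)/\varepsilon$ to $H$. Its other nonzero eigenvalues equal $\lambda|x_i|^2/n$. Put
$$M_*=\frac1{\lambda h\log N},\qquad\text{so that}\qquad S_*=\frac{hM_*}{\varepsilon}.$$

We choose $c_0$ so that $hm$ is below a small constant depending only on $p$. We then fix $\gamma>0$, small in terms of $\delta$. By enlarging $C_\delta$, we may assume that $h$, $h\log N$, $1/\log N$ and $1/M_*$ are as small as needed in terms of $\gamma$, and that $N$ exceeds any needed power of $1/h$.

After adjusting $\delta$, it suffices to prove $M_N\le(1+\delta)M_*$, and in case (ii) also $M_N\ge(1-\delta)M_*$ and the loss bound, each with probability $1-O(h^2)$. A union bound over the samples then gives the theorem.

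Define
$$
\mu=\frac1{M+\lambda},\quad b=\sum_k(U_k-\mu),\quad W=\sum_k(U_k-\mu)^2,\quad q=MW,\quad P=b^2+\lambda W .
$$
Then $b^2\le q$, $e:=\mathbb Er=b-\lambda\mu$, and $\mathbb Er^2=P+\lambda\mu$. A local minimizer of $L$ satisfies (C.2), so it has $q=0$.

With $B=\sum_k\eta_k(U_k-\mu)$ and $W'=\sum_k(U_k'-\mu)^2$, we have
$$
W'-W\le-2h\,rB+h^2Mr^2/p^2,\qquad\mathbb E[rB]=P .\tag{D.1}
$$

### D.2 The neurons become and remain balanced

Let $q_*=p^2/1024$.

**Lemma 6.** From an initialization as in (i), the expected time until $q\le q_*/2$ is at most $Ch^{-3}$.

*Proof.* By (D.1), $\mathbb EW'\le(1-\lambda h)W+Ch^2$. Suppose $q>q_*/2$. Then $W/h$ is large, because $hm$ is small, and so $\mathbb E\sqrt{W'}\le(1-\lambda h/4)\sqrt W$.

Removing lost neurons and updating $\mu$ increases $\sqrt W$ by at most $1$, and only in a step where $M$ decreases. So $\sqrt W+M$ decreases in expectation by at least $ch^{3/2}$ per step. Initially it is at most $Ch^{-3/2}$. $\square$

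Now suppose $q\le q_*$ and $M\ge1$. Then $\sum|U_k|\le2$ and $|U|^2\le C/M$. Hence $|U_k'-U_k|\le Ch\le\mu/4$, and a lost neuron has $|U_k|,|U_k'|\le Ch\le\mu/4$. Since $\mu\ge p/M$, the number $J$ of neurons lost in one step satisfies
$$
J\le2W/\mu^2\le2qM/p^2\le M/16 .\tag{D.2}
$$
Their removal raises $\mu$ by at most $2J\mu^2$. Also $\sqrt{MW'}\le\sqrt q+ChM\le1/16$. Expanding the square about the new value of $\mu$ gives
$$
W_{\rm new}\le W'-\tfrac9{16}J\mu^2+\tfrac14J\mu^2+4MJ^2\mu^4\le W'-\tfrac1{16}J\mu^2 .
$$
Therefore
$$
q_{\rm new}\le MW'-\frac{p^2J}{16M}.\tag{D.3}
$$
So losing neurons improves the balance. This is what prevents cascades.

Put $\varrho=1-\lambda h/2$ and $I_t=\sum_{s<t}\varrho^{\,t-1-s}M_sP_s$.

**Lemma 7.** Suppose $q_0\le q_*/2$. With probability at least $1-N^{-2}$, for all $t\le N$,
$$
q_t+\tfrac h2I_t\le\varrho^tq_0+C_3hM_t+Ch\log N\le q_* .\tag{D.4}
$$

*Proof.* Suppose $q\le q_*$ and $M\ge1$. For a small constant $\kappa$, let
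$$X=-2\kappa M\,rB+\kappa hM^2r^2/p^2.$$
By (D.1), $\kappa M(W'-W)/h\le X$ and $\mathbb EX\le-\frac32\kappa MP+C\kappa hM$.

Write $r=e+A$ and $B=b+A'$. Here $A$ and $A'$ are centred and linear, with $\|A\|^2\le C/M$ and $\|A'\|^2=\lambda W\le\lambda/M$. Then $X-\mathbb EX=X_1+X_2$, where
$$
X_1=-2\kappa M(eA'+bA)+2\kappa hM^2eA/p^2
$$
and $X_2$ is the centred version of $-2\kappa MAA'+\kappa hM^2A^2/p^2$. Using $e^2\le2b^2+C/M^2$ and the fourth-moment bound from the proof of Lemma 2, we get
$$
\|X_1\|^2\le C\kappa^2(MP+hM),\qquad\|X_2\|^2\le C\kappa^2(MW+h^2M^2)\le C\kappa^2 .
$$
For small $\kappa$, Lemma 2(c) gives
$$\log\mathbb Ee^X\le-\kappa MP+C_4\kappa hM,$$
where $\kappa$ and $C_4$ depend only on $p$.

Set $C_3=2C_4/\lambda$ and $\Psi=q+hI/2-C_3hM$. Since $hm$ is small, $C_3hJ\le p^2J/(16M)$. By (D.3) and $MP\ge\lambda q$,
$$
\mathbb E_t\exp(\kappa\Psi_{t+1}/h)\le\exp(\varrho\kappa\Psi_t/h)\qquad\text{when }q_t\le q_* .
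$$
This also holds trivially when $M=0$.

By Jensen's inequality and induction, the expectation of $\exp(\kappa\Psi_t/h)$ on the event $\{q_s\le q_*\text{ for all }s<t\}$ is at most $\exp(\varrho^t\kappa q_0/h)$. So the probability that this event occurs and $\Psi_t>\varrho^tq_0+3h\log N/\kappa$ is at most $N^{-3}$. The second inequality in (D.4) holds because $hm$ and $h\log N$ are small. A union bound over the first time at which (D.4) fails completes the proof. $\square$

### D.3 The deviation of one neuron

Let $\bar U$ and $\bar\eta$ be averages over the active neurons, and put $Y=U_k-\bar U$. Then
$$
Y'=\rho Y-h\zeta,\qquad\rho=1-\lambda h,\tag{D.5}
$$
where $\zeta$ is the centred version of $(\eta_k-\bar\eta)r$.

Apply (A.1) to the coefficient vector $(\mathbf 1\{l=k\}-1/M)_l$, whose entries sum to zero. We use $|U|^2=M\mu^2+2\mu b+W$, $U_k^2\le2\mu^2+2W$ and $Y^2\le W$. For $q\le q_*$ this gives
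$$
\frac{\lambda^2}M\Big(1-3\sqrt q-\frac CM\Big)\le\|\zeta\|^2\le\frac{\lambda^2}M+C\Big(P+\frac1{M^2}\Big).\tag{D.6}
$$

### D.4 The upper bound

By Lemma 6 and Markov's inequality, we reach $q\le q_*/2$ within $N/4$ steps, with probability $1-O(h^2)$. In case (ii) this holds from the start. Wait a further $\lceil h^{-2}\rceil\le N/4$ steps. By Lemma 7, with probability $1-O(h^2)$ we then have, until time $N$,
$$
q\le\bar q(M):=\min(q_*,\,C_3hM+\gamma^2).\tag{D.7}
$$

Fix a level $M>(1+\delta)M_*$. We bound the expected time until a neuron is lost or (D.7) fails.

Choose $k$ with $U_k>0$, which exists because $\sum U_k=M\mu+b>0$. Put
$$
\alpha=3\sqrt{\bar q(M)}+\gamma\le\tfrac18,\qquad\bar Y=\frac{1+\alpha}M,\qquad v=\frac{(1-2\alpha)\lambda h}{2M}.
$$
Before that time, $-\bar Y\le Y\le1$ and $-\bar Y-Ch\le Y'\le2$. By (D.6), $\|\zeta\|^2\ge(1-\alpha)\lambda^2/M$.

Let $\phi_\beta(Y)=\exp(-\beta Y-\beta^2v/2)$ and $\beta_0=4\bar Y/v\le C/h$. Since $M$ is large, Lemma 2(b) gives, for $0\le\beta\le\beta_0$,
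$$
\log\mathbb Ee^{\beta h\zeta}\ge(1-2\alpha)\frac{\beta^2h^2\lambda^2}{2M}\ge(1-\rho^2)\frac{\beta^2v}2 .
$$
By (D.5), this means $\mathbb E\phi_\beta(Y')\ge\phi_{\rho\beta}(Y)$. Moreover $\phi_{\beta_0}(Y)\le\exp(-4\bar Y^2/v)\le1/2$. So the function
$$F=\sum_{j\ge0}(\phi_{\rho^j\beta_0}-1)$$
satisfies $\mathbb EF(Y')\ge F(Y)+1/2$.

On $[-\bar Y-Ch,\,2]$ we have $|\phi_\beta-1|\le C\beta\exp(\bar Y^2/(2v))$ for $0\le\beta\le\beta_0$. Hence $|F|\le Ch^{-2}\exp(\bar Y^2/(2v))$ there. By optional stopping, the expected time at level $M$ is at most
$$
Ch^{-2}\exp\Big(\frac{(1+\alpha)^2}{(1-2\alpha)\,\lambda hM}\Big).
$$

If $hM\le\gamma^2$, then $\alpha\le C\gamma$ and the exponent is at most $(1+C\gamma)\log N/(1+\delta)$. Otherwise it is at most $C/\gamma^2$. In both cases it is at most $(1-\delta/2)\log N$.

There are at most $m\le1/h$ levels, so the expected total time is at most $Ch^{-3}N^{1-\delta/2}$. By Markov's inequality, the total time exceeds $N/2$ with probability $O(h^2)$. This proves $M_N\le(1+\delta)M_*$.

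### D.5 The lower bound and the loss

In case (ii), $q_0=0$. Since $S_*$ exceeds every $\lambda|x_j|^2/n$, the assumption on the eigenvalues gives $M_0\ge M_*-\lambda$. On the event of Lemma 7,
$$
q_t+hI_t/2\le\gamma^4\qquad\text{whenever }t\le N\text{ and }M_t\le2M_* .\tag{D.8}
$$
Let $\tau$ be the first time at which $M\le(1-\delta/2)M_*$. If $\tau>N$, the lower bound holds. Otherwise (D.2) gives $M_{\tau-1}\le2M_*$, and then (D.2) and (D.8) give $M_\tau\ge(1-\delta/2-C\gamma)M_*$.

Condition on the history up to $\tau$. Call an active neuron *central* if $|Y_\tau|\le\gamma/M_\tau$. By (D.8), at most $\gamma^2M_\tau$ active neurons are not central.

Suppose more than $\gamma M_\tau$ neurons are lost between $\tau$ and $N$. Then a central neuron $k$ is lost in some step $t\to t+1$ with $M_t\ge(1-\gamma)M_\tau$. At time $t$ it has $|U_k|\le Ch$, so
$$Y_t\le-(1-C\gamma)/M_\tau.$$
In each earlier step after $\tau$, removing $J$ neurons changes $\bar U$ by at most $CJ/M_\tau^2$. These changes total at most $C\gamma/M_\tau$. Iterating (D.5) therefore gives
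$$
\sum_{s=\tau}^{t-1}X_s\ge\frac{2(1-C\gamma)}{\lambda hM_\tau},\qquad X_s:=\frac2\lambda\,\rho^{\,t-1-s}\zeta_s .
$$

On the same event, (D.6) and (D.8) show that each $X_s$ has conditional variance at most $C\gamma^2$. Lemma 2(a), (D.6), (D.8) and $\rho^2\le\varrho$ give
$$
\sum_{s=\tau}^{t-1}\log\mathbb E_se^{X_s}\le(1+C\gamma)\frac2{\lambda^2}\Big(\frac{\lambda^2}{(1-\rho^2)M_\tau}+\frac{CI_t}{M_\tau}\Big)\le\frac{1+C\gamma}{\lambda hM_\tau}.
$$

For fixed $k$ and $t$, set $X_s=0$ once $k$ is lost. Then $\exp\sum_s(X_s-\log\mathbb E_se^{X_s})$ has mean one. By Markov's inequality, the last two displays hold together with probability at most
$$
\exp\Big(-\frac{1-C\gamma}{\lambda hM_\tau}\Big)\le N^{-1-\delta/4}.
$$
Summing over $k$ and $t$ gives $mN^{-\delta/4}=O(h^2)$. Outside this event, $M_N\ge(1-\gamma)M_\tau\ge(1-\delta)M_*$.

It remains to bound the loss. We now have $M_s\ge M_*/2$ for all $s\le N$, and (D.4) gives $I_N\le C(M_*+\log N)$. Over the last $\lfloor1/\varepsilon\rfloor$ steps, the weights in $I_N$ are bounded below. So the average of $P_s$ over these steps is at most
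$$C\varepsilon\,(1+\log N/M_*)\le C\varepsilon\log N.$$
Also $\mu_s\le C\varepsilon\log N$. Since $\nu_i=y_i^2(P+\lambda\mu)$, the bound on the average of $L$ follows. $\square$
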